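# When Do Double-Regularization Proximal Methods Find Strictly Complementary Solutions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double regularizations of Silva and Eckstein keep proximal iterates strictly positive. We ask whether the limit has maximal support among all solutions, as it does for interior-point methods. We assume exact iterations, stepsizes bounded away from zero, and a convexity condition on the tail of the penalty that the standard kernels satisfy. For solvable linear programs with a strictly positive dual feasible point, the multiplier method always finds multipliers of maximal support if and only if the tail passes an integral test. The log-quadratic penalty passes. The neural penalty fails, although its error decays like the reciprocal of a tower of exponentials. For semialgebraic monotone problems, we characterize the stepsizes $\alpha_k$ that guarantee maximal support; in the log-quadratic case the condition is $\sum_k2^{-k}\ln^+\alpha_k=\infty$. A primal proximal term can make the log-quadratic method fail even on a linear program. With bounded stepsizes, however, the proximal multiplier method based on the penalty of Ben-Tal and Zibulevsky converges to a strictly complementary pair for every solvable linear program.

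**Keywords:** proximal algorithms, multiplier methods, strict complementarity, smoothing functions

## 1. Introduction

Given $I\subseteq\{1,\dots,n\}$, let $B=\{x\in\mathbb R^n\mid x_i\ge0\text{ for } i\in I\}$. We study the variational inequality

$$0\in T(x)+N_B(x),\tag{1}$$

where $N_B$ is the normal cone map, and we write $Z$ for its solution set. The following hypothesis is always in force.

**Assumption 1.1.** $T$ is maximal monotone, $\operatorname{dom}T\cap\operatorname{int}B\ne\emptyset$, and $Z\neq\emptyset$.

A solution $x^*$ has *maximal support* if $x_i^*>0$ for every $i\in I$ such that $z_i>0$ for some $z\in Z$.

Our main example is a solvable linear program

$$\min\{\langle c,w\rangle\mid Aw\ge b\}.\tag{2}$$

Its *dual formulation* takes $B$ to be the orthant and $T=\partial f$, where $f(y)=-\langle b,y\rangle$ if $A^\top y=c$ and $f(y)=+\infty$ otherwise. Assumption 1.1 then asks for a strictly positive dual feasible point. The solutions of maximal support form the relative interior of the dual optimal face. By the Goldman–Tucker theorem [9], they are the dual parts of strictly complementary pairs. A proximal method for this formulation is a *method of multipliers*.

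The *primal-dual formulation* constrains only $y$ and takes

$$T(w,y)=(c-A^\top y,\;Aw-b).\tag{3}$$

Here Assumption 1.1 is automatic, and one obtains a *proximal method of multipliers* [17].

A broad class of interior-point methods produces strictly complementary limits [10]; see [11] for related results on nonlinear problems. Proximal methods with a fixed, boundary-coercive Bregman distance behave similarly, because the Bregman distance from each solution to the iterates stays bounded. Their connection with central paths is developed in [13]. Ding and Yang [8] recently used a Bregman estimate to obtain maximally complementary limits from a shifted log-determinant method. Euclidean methods, on the other hand, often converge to degenerate solutions [14].

The kernels of Auslender, Teboulle and Ben-Tiba [1, 2], and the more general double regularizations of Silva and Eckstein [18], fall between these cases. Their iterates are interior, but the quantity that decreases is the Euclidean distance to each solution, which does not keep the limit off the boundary. We know of no earlier result on the support of their limits.

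Silva and Eckstein observed that the log-quadratic penalty is one of the smoothing functions of Chen and Mangasarian [7], and they built the neural penalty from another. Their theory gives both penalties the same guarantees: convergence, and a quadratic rate under weak sharp minima. Quadratic rates for linear programs go back to [2, 19]. It is natural to ask whether the choice of smoothing function affects which solution is found. We show that it does, for exact iterations and under the tail regularity of Assumption 2.2 below.

First, we find the exact worst-case rate under weak sharp minima (Proposition 4.1). Maximal support is guaranteed on these problems precisely when the tail of the penalty is *heavy*, in the sense of an integral test (Proposition 4.2).

Second, for each kernel we characterize the stepsize sequences that guarantee maximal support for all semialgebraic $T$ (Proposition 4.3).

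Third, we treat the primal-dual formulation, where convergence is in general only linear and the curvature of the kernel also matters. With bounded stepsizes, a heavy-tailed kernel that is exactly quadratic near the diagonal, and has quadratic weight $\mu>1$, always produces a strictly complementary pair (Proposition 5.2). Neither the tail condition nor the condition near the diagonal can be dropped from that proposition (Propositions 5.3 and 5.4).

For linear programs, the results read as follows.

| Penalty | Multiplier method: rate | Multiplier method: maximal support | Proximal multiplier method, bounded stepsizes: strict complementarity |
|---|---|---|---|
| Neural [18] | tower | can fail | can fail |
| Log-quadratic [1, 2] | quadratic | always | can fail |
| Ben-Tal–Zibulevsky [3] | quadratic | always | always |

Each failure occurs on an open set of starting points.

Section 2 describes the kernels. Section 3 determines when a sequence of updates can drive a coordinate to zero. Sections 4 and 5 apply that analysis to the two formulations, and Section 6 notes some limitations.

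## 2. Double regularizations and their tails

Let $\tilde d(x,y)=d(x,y)+\frac\mu2(x-y)^2$, with $\mu\ge1$, be a double regularization component for the half-line [18]. Dividing by $1+\mu$ only rescales the stepsizes, so we write its derivative in $x$ as

$$\frac{\tilde d'(x,y)}{1+\mu}=x-y-E(x,y).$$

We need only the following properties. The two bounds restate the envelope of [18, Assumption 2.3.2a].

**Assumption 2.1.** For each $y>0$, the map $x\mapsto x-y-E(x,y)$ is continuous and strictly increasing on $(0,\infty)$, and tends to $-\infty$ as $x\downarrow0$. With $\kappa=1/(1+\mu)\le1/2$,

$$0\le E(x,y)\le\kappa\,\frac{(x-y)^2}{x}.\tag{4}$$

This map is a bijection onto $\mathbb R$. Its inverse is the penalty derivative $P'(\cdot,y)$, which is increasing and has $P'(0,y)=y$. If $s>0$ and $x=P'(-s,y)$, then $s=y-x+E(x,y)$, and (4) gives

$$y-s\le x<y,\qquad sx\le y^2/2.\tag{5}$$

In particular, $x\le y/2$ when $s\ge y$. Our second assumption describes how small $x$ is in that range.

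**Assumption 2.2.** There are a constant $c_0\ge0$ and a convex function $\Phi:\mathbb R\to\mathbb R$, with $\Phi(\rho)=2\rho$ for $\rho\le0$, such that

$$\Phi\Big(\ln\frac sy-c_0\Big)\le\ln\frac{s}{P'(-s,y)}\le\Phi\Big(\ln\frac sy+c_0\Big)\qquad\text{whenever }0<y\le\min\{s,1\}.\tag{6}$$

Convexity implies that $\Phi$ is superadditive on $[0,\infty)$, that $\Phi(\rho)/\rho$ is nondecreasing for $\rho>0$, and that

$$\Phi(\rho+t)\ge\Phi(\rho)+2t\qquad(\rho\in\mathbb R,\ t\ge0).\tag{7}$$

**Definition 2.3.** The tail is *light* if

$$\int_1^\infty\Big(\frac{\rho}{\Phi(\rho)}\Big)^m\,\frac{d\rho}{\rho}<\infty$$

for some positive integer $m$. Otherwise it is *heavy*.

For example, the tail is heavy if $\Phi(\rho)/\rho=O(\ln\ln\rho)$. It is light if $\Phi(\rho)/\rho$ grows at least like a positive power of $\ln\rho$.

### 2.1. Examples

We specify $\Phi$ for $\rho\ge0$. By (5), it suffices to estimate $s=y-x+E(x,y)$ for $x\le y/2$ and $y\le1$. The symbol $\asymp$ means equality up to constant factors. There are two common cases:

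- If $s\asymp y(y/x)^{1/(q-1)}$ with $q\geq 2$, then (6) holds with $\Phi(\rho)=q\rho$, and the tail is heavy.
- If $s\asymp y\ln(y/x)$, then (6) holds with $\Phi(\rho)=2(e^\rho-1)$, and the tail is light.

The *log-quadratic* kernel has $E(x,y)=\kappa(x-y)^2/x$, so it belongs to the first case with $q=2$. The *neural* kernel has $\mu=1$ and, in our normalization, $P'(u,y)=y\log_2(1+4^{u/y})$. It belongs to the second case.

The other examples of [18, Section 4] are also covered. The divergence generated by $2(\sqrt t-1)^2$ has $q=3$. The rescaled Bregman distance generated by $x^\alpha-x^\beta$ has $q=(2-\beta)/(1-\beta)$. The entropy and dilogarithm kernels belong to the second case.

The quadratic-logarithmic penalty of Ben-Tal and Zibulevsky [3] has $P'(u,y)=y\,p(u/y)$, where

$$p(u)=1+u\quad(u\ge-\tfrac12),\qquad p(u)=-\frac1{4u}\quad(u\le-\tfrac12).\tag{8}$$

Thus $E(x,y)=\max\{y-2x,0\}^2/(4x)$, and both assumptions hold with $\mu=3$ and $\Phi(\rho)=2\rho$.

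Every $\Phi$ allowed by Assumption 2.2 occurs for some kernel. It suffices to modify (8) by setting $p(-s)=(s/4)e^{-\Phi(\ln s)}$ for $s\ge1$.

### 2.2. The algorithm

From now on, the kernel satisfies Assumptions 2.1 and 2.2. We study the exact form of the proximal method using double regularization (PMDR) of [18].

**PMDR.** Choose $x^0\in\operatorname{int}B$ and stepsizes $\alpha_k\ge\underline\alpha>0$. Given $x^k$, find $x^{k+1}\in\operatorname{int}B$ and $s^k$ such that

$$s^k\in\alpha_kT(x^{k+1}),\qquad x^{k+1}-x^k+s^k=E^k,\tag{9}$$

where $E_i^k=E(x_i^{k+1},x_i^k)$ for $i\in I$ and $E_i^k=0$ otherwise.

The regularizing gradient is strictly monotone and onto, so the iterates exist and are unique by the usual range argument [1, 5]. For $i\in I$, equation (9) says that $x_i^{k+1}=P'(-s_i^k,x_i^k)$.

We write $\Delta^k=x^{k+1}-x^k$, $\epsilon_k=\operatorname{dist}(x^k,Z)$, and $\ln^+t=\max\{\ln t,0\}$. The letter $C$ denotes constants independent of $k$, which may change from line to line.

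## 3. Analysis of the limit

Let $r(x,g)$ have components $\min\{x_i,g_i\}$ for $i\in I$ and $g_i$ for $i\notin I$. Then $x\in Z$ if and only if $r(x,g)=0$ for some $g\in T(x)$. The first lemma is the Fejér estimate of [2, 18], with one additional term retained.

**Lemma 3.1.** *For every $z\in Z$,*

$$\langle s^k,x^{k+1}-z\rangle+\langle E^k,z\rangle+(\tfrac12-\kappa)\|\Delta^k\|^2\le\tfrac12\|x^k-z\|^2-\tfrac12\|x^{k+1}-z\|^2,\tag{10}$$

*and the three terms on the left are nonnegative. Consequently, $\{\epsilon_k\}$ is nonincreasing and $\|x^l-x^k\|\le2\epsilon_k$ for $l\ge k$. Moreover,*

$$|r_i(x^{k+1},s^k)|\le2|\Delta_i^k|\qquad(i=1,\dots,n).\tag{11}$$

**Proof:** Take the inner product of (9) with $x^{k+1}-z$, and use $\langle E^k,x^{k+1}\rangle\le\kappa\|\Delta^k\|^2$. This gives (10), whose first term is nonnegative by monotonicity. Choosing $z$ to be the projection of $x^k$ onto $Z$ gives the two consequences.

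For $i\notin I$ we have $s_i^k=-\Delta_i^k$. For $i\in I$ we have $s_i^k\ge-|\Delta_i^k|$. In addition, either $x_i^{k+1}\le|\Delta_i^k|$, or (4) gives $s_i^k\le\frac32|\Delta_i^k|$. This proves (11). □

Thus $\epsilon_k\to0$ implies that $x^k$ converges to some $x^*\in Z$, with $\|x^k-x^*\|\le2\epsilon_k$. If some $\epsilon_k$ is zero, then $x^*=x^k$ is interior and has maximal support. We may therefore assume $\epsilon_k>0$ whenever we take its logarithm.

The support of the limit is governed by the following growth class.

**Definition 3.2.** A nonnegative sequence $\{b_k\}$ is *moderate* if there is a nonnegative sequence $\{\rho_k\}$, called a *witness*, with

$$\rho_{k+1}+b_k\le\Phi(\rho_k)\qquad\text{for all }k.$$

This says that $\Phi^{-1}(b_0+\Phi^{-1}(b_1+\cdots))$ is finite, a condition of the kind familiar from infinite radicals [12].

**Lemma 3.3.**

(a) *Moderateness is unaffected by shifting the index or changing finitely many terms.*

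(b) *Bounded nonnegative sequences are moderate. So are sums of two moderate sequences, nonnegative sequences dominated by a moderate one, and the partial sums of a moderate sequence.*

(c) *If $\Phi(\rho)=q\rho$ for $\rho\ge0$, then $\{b_k\}$ is moderate if and only if $\sum_kq^{-k}b_k<\infty$.*

**Proof:** A witness can be shifted. It can also be extended backwards, since $\Phi$ maps $[0,\infty)$ onto itself. This proves (a).

A bounded sequence has the constant witness $\sup_kb_k$. Witnesses can be added because $\Phi$ is superadditive, and domination is immediate. If $\{\rho_k\}$ is a witness for $\{b_k\}$ and $B_k=\sum_{j<k}b_j$, then (7) gives

$$\Phi(\rho_k+B_k)\ge\rho_{k+1}+b_k+2B_k=(\rho_{k+1}+B_{k+1})+B_k.$$

This proves (b).

In (c), any witness has $\rho_0\ge\sum_kq^{-k-1}b_k$. Conversely, if the series converges, then $\rho_k=\sum_{j\ge k}q^{k-j-1}b_j$ is a witness. □

Now define

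$$L_0=1,\qquad L_{k+1}=\Phi(L_k).$$

If $\Phi(\rho)=q\rho$, then $L_k=q^k$. Let $\operatorname{tow}(k)$ denote the $k$-fold iterate of $\exp$ at $1$. For the neural kernel we have $e^\rho\le\Phi(\rho)\le e^{\rho+1}-1$ when $\rho\ge1$, and hence $\operatorname{tow}(k)\le L_k\le\operatorname{tow}(k+1)$.

**Lemma 3.4.** *The sequence $\{L_k\}$ is moderate if and only if the tail is light. In that case, a nonnegative sequence $\{b_k\}$ is moderate if and only if there is an $m$ with $b_k\le L_{k+m}$ for all $k$.*

**Proof:** The ratios $\lambda_k=L_{k+1}/L_k$ are nondecreasing and at least $2$. The integral of Definition 2.3, restricted to $[L_k,L_{k+1}]$, lies between $(\ln2)\lambda_{k+1}^{-m}$ and $\lambda_k^{-m}\ln\lambda_k\le\lambda_k^{1-m}$. Also, $\lambda_{k+m}^{-m}\le L_k/L_{k+m}\le\lambda_k^{-m}$. Hence the tail is light if and only if

$$\sum_k L_k/L_{k+m+1}<\infty\qquad\text{for some }m.\tag{12}$$

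Suppose $\{\rho_k\}$ is a witness for $\{L_k\}$, and choose $m$ with $\rho_0\le L_m$. By induction, $\theta_k=\rho_k/L_{k+m}$ lies in $[0,1]$. Convexity gives $\Phi(\rho_k)\le\theta_kL_{k+m+1}$, so

$$\theta_{k+1}\le\theta_k-L_k/L_{k+m+1}.$$

Summing yields (12).

Conversely, assume (12), and set $\theta_k=1+\sum_{j\ge k}L_j/L_{j+m+1}$ and $\rho_k=\theta_kL_{k+m}$. Since $\theta_k\ge1$, convexity now gives $\Phi(\rho_k)\ge\theta_kL_{k+m+1}=\rho_{k+1}+L_k$.

Finally, a witness for $\{b_k\}$ with $\rho_0\le L_m$ forces $b_k\le L_{k+m+1}$. When the tail is light, the converse follows from Lemma 3.3. □

We will remove constants from recursions using the following consequences of (7), valid for $c\ge0$:

$$\ell'\ge\Phi(\ell-c)\ \Rightarrow\ \ell'-2c\ge\Phi(\ell-2c),\qquad \ell'\le\Phi(\ell+c)\ \Rightarrow\ \ell'+2c\le\Phi(\ell+2c).\tag{13}$$

The next lemma describes a single coordinate.

**Lemma 3.5.** *Consider positive scalar sequences satisfying $y_{k+1}=P'(-s_k,y_k)$, and let $b_k\ge0$.*

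(a) *If $y_k\le Ce^{-b_k}$ and $s_k\le Ce^{-b_k}$ for all large $k$, and $b_k\to\infty$, then $\{b_k\}$ is moderate.*

(b) *If $\{b_k\}$ is moderate, there is a $\delta>0$, depending only on $\{b_k\}$ and the kernel, with the following property. If $y_0\le\delta$ and $s_k\ge e^{-b_k}$ for all $k$, then $y_k\le e^{-b_k}$ for all $k$.*

(c) *Suppose $0<\underline s\le s_k\le\bar s$ for all $k$, and $0<\underline y\le y_0\le\min\{\underline s,1\}$. Then, for all $k$,*

$$y_{k+1}\le y_k/2,\qquad y_k\ge e^{-L_{k+m}},\qquad y_{k+m}\le e^{-L_k},$$

*where $m$ depends only on $\underline s$, $\bar s$, $\underline y$ and the kernel.*

**Proof:** Put $\ell_k=\ln(1/y_k)$.

(a) By Lemma 3.3 we may absorb $C$ into $b_k$, so assume $C=1$. For large $k$ we have $y_{k+1}\ge P'(-e^{-b_k},y_k)$. Then (6) and (7) give

$$\ell_{k+1}-b_k\le\Phi(\ell_k-b_k+c_0)\le\Phi(\ell_k+2c_0)-2b_k-2c_0.$$

Thus $\ell_k+2c_0$ is a witness from some index on.

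(b) Let $\{\rho_k\}$ be a witness for $\{b_{k+1}+c_0\}$, and let $\delta=e^{-b_0-c_0-\rho_0}$. We claim that $\ell_k\ge b_k+c_0+\rho_k$ for all $k$. If this holds at $k$, then $y_{k+1}\le P'(-e^{-b_k},y_k)$ and (6) give

$$\ell_{k+1}\ge b_k+\Phi(\ell_k-b_k-c_0)\ge\Phi(\rho_k)\ge b_{k+1}+c_0+\rho_{k+1}.$$

(c) The first inequality follows from (5). By (6) and (7),

$$\Phi(\ell_k-c)\le\ell_{k+1}\le\Phi(\ell_k+c),\qquad c=c_0+2\max\{|\ln\underline s|,|\ln\bar s|\}.$$

Choose $m$ with $L_m\ge\ln(1/\underline y)+2c$ and $m\ln2\ge1+2c$. Then $\ell_0+2c\le L_m$ and $\ell_m-2c\ge L_0$, and the other two inequalities follow by induction from (13). □

We can now show that sufficiently fast convergence forces maximal support, for any operator $T$.

**Proposition 3.6.** *If $\{\ln^+(1/\epsilon_k)\}$ is not moderate, then the PMDR sequence converges to a solution of maximal support.*

**Proof:** The sequence $b_k=\ln^+(1/\epsilon_k)$ is nondecreasing and, by Lemma 3.3, unbounded. Hence $\epsilon_k\to0$ and $x^k\to x^*\in Z$. Suppose that $x_i^*=0<z_i$ for some $i\in I$ and $z\in Z$. Then $x_i^k\le2\epsilon_k$, and (10) gives

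$$z_iE_i^k\le\|x^0-z\|\,\|\Delta^k\|\le C\epsilon_k.$$

Therefore $s_i^k=E_i^k-\Delta_i^k\le C\epsilon_k$. By Lemma 3.5(a), $\{b_k\}$ is moderate, a contradiction. □

## 4. Methods of multipliers

### 4.1. Weak sharp minima and linear programs

Let $T=\partial f$ for a closed proper convex function $f$ with minimum value $f^*$ on $B$. The minima are *weak sharp* if, for some $\nu>0$,

$$f(x)-f^*\ge\nu\operatorname{dist}(x,Z)\qquad(x\in B).\tag{14}$$

This holds for polyhedral $f$ [6], and thus for the dual formulation of (2). We first sharpen the asymptotic rate of [18, Proposition 3.11].

**Proposition 4.1.** *Under (14), there is an $m$ such that $\epsilon_{k+m}\le e^{-L_k}$ for all $k$. Apart from the value of $m$, this bound cannot be improved. In particular, the neural method satisfies $\epsilon_{k+m}\le1/\operatorname{tow}(k+1)$.*

**Proof:** For every $z\in Z$, the subgradient inequality gives

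$$\nu\underline\alpha\,\epsilon_{k+1}\le\langle s^k,x^{k+1}-z\rangle.\tag{15}$$

Summing (10) then shows that $\epsilon_k\to0$.

Put $\sigma=\nu\underline\alpha/(2\sqrt n)$, take $k$ so large that $6\epsilon_k\le\min\{\sigma,1\}$, and let $K=\{i\mid|s_i^k|>\sigma\}$. For $i\in K$, inequality (11) forces $i\in I$, $s_i^k>\sigma$, and $x_i^{k+1}\le4\epsilon_k$. Hence $x_i^k\le6\epsilon_k$.

In (15), take $z$ to be the projection of $x^{k+1}$ onto $Z$. The indices outside $K$ contribute at most $\sigma\sqrt n\,\epsilon_{k+1}$, so

$$\sigma\sqrt n\,\epsilon_{k+1}\le\sum_{i\in K}s_i^kx_i^{k+1}.$$

For $i\in K$, (6) gives

$$\ln(s_i^kx_i^{k+1})\le2\ln s_i^k-\Phi\Big(\ln\frac{s_i^k}{6\epsilon_k}-c_0\Big).$$

By (7), the right side is nonincreasing in $s_i^k$, so we may replace $s_i^k$ there by $\sigma$. With $\ell_k=\ln(1/\epsilon_k)$, another use of (7) gives $\ell_{k+1}\ge\Phi(\ell_k-c)$ for some $c\ge0$ and all large $k$. Since $\ell_k\to\infty$, (13) yields $\ell_{k+m}\ge L_k$ for some $m$.

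For sharpness, minimize $f(x)=x$ over $x\ge0$ with $\alpha_k=1$ and $x^0=1$. Then $s^k=1$, and Lemma 3.5(c) gives $\epsilon_k\ge e^{-L_{k+m}}$. □

A lighter tail thus has two opposing effects. It speeds up convergence, which favors maximal support by Proposition 3.6. It also enlarges the class of moderate sequences. Lemma 3.4 decides which effect prevails.

**Proposition 4.2.**

(a) *Suppose the tail is heavy and (14) holds. Then the PMDR converges to a solution of maximal support, for every starting point and all stepsizes $\alpha_k\ge\underline\alpha$.*

(b) *Suppose the tail is light, and fix $0<\underline\alpha\le\bar\alpha$. Consider the linear program*

$$\min\{x_1\mid x_2+x_3-x_1=1,\ x\ge0\},\tag{16}$$

*whose solution set is $\{(0,t,1-t)\mid0\le t\le1\}$. There is a nonempty open set of starting points from which the PMDR converges to the vertex $(0,0,1)$, for all stepsizes in $[\underline\alpha,\bar\alpha]$.*

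**Proof:** (a) By Lemma 3.4, $\{L_k\}$ is not moderate. By Proposition 4.1 and Lemma 3.3, neither is $\{\ln^+(1/\epsilon_k)\}$. Apply Proposition 3.6.

(b) Here $f$ is $x_1$ plus the indicator of the equality constraint, so $s^k=(\alpha_k-u_k,u_k,u_k)$ for scalars $u_k$. Let $z=(0,0,1)$ and $\eta=\min\{\underline\alpha,1\}/8$. Consider positive starting points with

$$\|x^0-z\|<\eta,\qquad x_1^0>\eta/4,\qquad x_3^0>1+x_1^0.\tag{17}$$

All later iterates satisfy the equality constraint, so $\Delta_2^k+\Delta_3^k\le\Delta_1^k$ for every $k$. This forces $u_k>0$, since otherwise $\Delta_2^k,\Delta_3^k\ge0>\Delta_1^k$.

By Lemma 3.1, $\|\Delta^k\|<2\eta$ and $x_3^{k+1}>1-\eta>4\eta$. Thus (11) gives $u_k\le4\eta$, and so $s_1^k\in[\underline\alpha/2,\bar\alpha]$. Lemma 3.5(c) now applies to the first coordinate. Together with (5), it yields

$$2u_k\ge-\Delta_2^k-\Delta_3^k\ge-\Delta_1^k\ge x_1^k/2\ge e^{-L_{k+m}}/2,$$

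with the same $m$ for all these starting points and stepsizes.

The sequence $b_k=L_{k+m}+\ln4$ is moderate. Let $\delta$ be given by Lemma 3.5(b). Adding the condition $x_2^0<\delta$ to (17) leaves a nonempty open set, on which $x_2^k\to0$. Since also $x_1^k\to0$, the limit is $z$. □

Problem (16) is the dual of minimizing $w$ over $[0,1]$ with the constraint $w\ge0$ listed twice. The neural method can therefore assign a zero multiplier to one of two identical constraints and a positive multiplier to the other. On this problem, the log-quadratic method never does.

### 4.2. Stepsizes for semialgebraic problems

Without (14), the speed required by Proposition 3.6 may have to come from the stepsizes. We call $T$ *semialgebraic* if its graph is a semialgebraic set. This covers monotone linear complementarity problems and convex polynomial programs, in their primal, dual and primal-dual formulations.

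**Proposition 4.3.** *For a given sequence $\alpha_k\ge\underline\alpha$, the following are equivalent.*

(i) *$\{\ln^+\alpha_k\}$ is not moderate.*

(ii) *For every semialgebraic problem satisfying Assumption 1.1 and every starting point, the PMDR converges to a solution of maximal support.*

(iii) *The conclusion of (ii) holds for the single problem $B=\mathbb R^2_+$, $T(x)=(x_1+x_2-1)(1,1)$.*

**Proof:** (i)⇒(ii). Let $g^{k+1}=s^k/\alpha_k\in T(x^{k+1})$. If $i\in I$ and $s_i^k>0$, then (5) gives $x_i^{k+1}g_i^{k+1}\le(x_i^k)^2/(2\alpha_k)$. For the other indices, $|g_i^{k+1}|\le|\Delta_i^k|/\alpha_k$. Since the iterates are bounded,

$$\|r(x^{k+1},g^{k+1})\|\le C\alpha_k^{-1/2}.$$

Choose $R$ so that the ball of radius $R$ contains the iterates and a solution, and define

$$\omega(t)=\sup\{\operatorname{dist}(x,Z)\mid x\in B,\ \|x\|\le R,\ g\in T(x),\ \|r(x,g)\|\le t\}.$$

We claim that $\omega(t)\to0$ as $t\downarrow0$. Fix $\bar x\in\operatorname{dom}T\cap\operatorname{int}B$. For the pairs $(x,g)$ in the supremum, monotonicity gives $\langle g,\bar x-x\rangle\le C$. When $t$ is small, each index satisfies either $|g_i|\le t$, or else $i\in I$, $g_i>0$ and $x_i\le t\le\bar x_i/2$. Hence $g$ is uniformly bounded. The graph of $T$ is closed, so every cluster point $(x,g)$ of such pairs as $t\downarrow0$ has $x\in Z$. This proves the claim.

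The function $\omega$ is bounded, and it is semialgebraic by the Tarski–Seidenberg theorem. Its Puiseux expansion at $0$ therefore gives $\omega(t)\le Ct^\theta$ for some $\theta>0$; see [4]. Thus $\epsilon_{k+1}\le C\alpha_k^{-\theta/2}$, and

$$\ln^+\alpha_k\le C\big(1+\ln^+(1/\epsilon_{k+1})\big).$$

Lemma 3.3 and Proposition 3.6 now give (ii).

(ii)⇒(iii) is immediate.

(iii)⇒(i). Suppose that $\{\ln^+\alpha_k\}$ is moderate. Take $x_2^0>2$ and put $h_k=x_1^k+x_2^k-1$, so that $s_1^k=s_2^k=\alpha_kh_{k+1}$. Adding the two components of (9) gives $(1+2\alpha_k)h_{k+1}\ge h_k$. Since $h_0>1$,

$$s_1^k\ge e^{-b_k},\qquad b_k=\ln^+(1/\underline\alpha)+\sum_{j\le k}\ln(1+2\alpha_j).$$

The sequence $\{b_k\}$ tends to infinity, and it is moderate by Lemma 3.3. By Lemma 3.5(b), $x_1^k\to0$ whenever $x_1^0<\delta$. Also, (10) gives $\sum_k\alpha_kh_{k+1}^2<\infty$. The limit is therefore $(0,1)$, although $(\frac12,\frac12)$ is a solution. □

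For the log-quadratic kernel, Lemma 3.3(c) turns (i) into

$$\sum_k2^{-k}\ln^+\alpha_k=\infty,$$

which has the form of Brjuno's small-divisor series. For the neural kernel, Lemma 3.4 shows that (i) holds exactly when, for every $m$, some $\alpha_k$ exceeds $\operatorname{tow}(k+m)$. Geometrically increasing stepsizes satisfy (i) for no kernel, by Lemma 3.3(b).

## 5. Proximal methods of multipliers

We now consider

$$T(x)=Mx+a,\qquad M^\top=-M,\qquad\alpha_k\in[\underline\alpha,\bar\alpha].\tag{18}$$

This includes (3). A solution $x^*$ is *strictly complementary* if $x_i^*+(Mx^*+a)_i>0$ for all $i\in I$. Convergence is in general only linear here, so Proposition 3.6 does not apply.

### 5.1. Locally quadratic kernels

Call the kernel *locally quadratic* if there is a $\gamma>0$ such that $E(x,y)=0$ whenever $|x-y|\le\gamma y$. The kernel (8) is an example.

The idea is that the slow modes of a skew-symmetric system oscillate, so they cannot appear in a nonnegative coordinate that tends to zero. The next lemma makes this precise. Its weighted sums are generating functions adapted to variable stepsizes. Generating functions are used in [15] to show that the primal-dual hybrid gradient method identifies degenerate coordinates in finitely many steps. Our iterates never reach the boundary, so we need a quantitative estimate with a forcing term.

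**Lemma 5.1.** *Let $Q$ be a skew-symmetric matrix of order at most $n$, and let $I_0$ be a nonempty set of its indices. Let $V$ be the span of the vectors $Q^j\mathbf e_i$ with $i\in I_0$ and $j\ge0$, where $\mathbf e_i$ is the $i$th coordinate vector. Suppose that $\alpha_k\in[\underline\alpha,\bar\alpha]$ and*

$$u^{k+1}-u^k+\alpha_kQu^{k+1}=v^k+p^k,\tag{19}$$

*where:*

1. *$u^k\in V$, $u_i^k\ge0$ for $i\in I_0$, and $u^k\to0$ at least geometrically;*
2. *$v^k\ge0$, and $v_i^k=0$ for $i\notin I_0$;*
3. *$\|p^k\|\le\eta_k$, where $\eta_k>0$ and $\eta_{k+1}/\eta_k\to0$.*

*Then $\|u^k\|+\|v^k\|=O(\eta_k)$.*

**Proof:** We have $u^k+v^k=u^{k+1}+\alpha_kQu^{k+1}-p^k$ and $\langle u^k,v^k\rangle\ge0$. Hence, for some $C_1\geq 1$,

$$\|u^k\|+\|v^k\|\le C_1(\|u^{k+1}\|+\eta_k).\tag{20}$$

It suffices to show that $C_1^k\|u^k\|\to0$. Indeed, iterating (20) then gives

$$\|u^k\|+\|v^k\|\le\sum_{j\ge0}C_1^{j+1}\eta_{k+j}=O(\eta_k).$$

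*Step 1: the nonnegative components control $u^k$.* Put $t_k=\|u_{I_0}^{k+1}\|+\|v^k\|+\eta_k$. Skew-symmetry and (19) give

$$\alpha_l\langle Q^{j+1}\mathbf e_i,u^{l+1}\rangle=\langle Q^j\mathbf e_i,\;u^{l+1}-u^l-v^l-p^l\rangle.$$

By induction on $j$, it follows that

$$|\langle Q^j\mathbf e_i,u^{k+j+1}\rangle|\le C\sum_{l=k}^{k+j}t_l\qquad(i\in I_0,\ 0\le j<n).$$

These vectors $Q^j\mathbf e_i$ span $V$, so $\|u^{k+n}\|\le C\sum_{l=k}^{k+n-1}t_l$. Applying (20) $n$ times, we obtain

$$\|u^k\|\le C\sum_{l=k}^{k+n-1}t_l.\tag{21}$$

*Step 2: a weighted estimate.* For $\theta>0$, put $\pi_k=\pi_k(\theta)=\prod_{j<k}(1+\theta\alpha_j)$. Call $\theta$ *admissible* if $\sum_k\pi_k\|u^k\|<\infty$. By hypothesis, some $\theta_0>0$ is admissible. Let $\theta\ge\theta_0$ be admissible, fix $K$, and define

$$\hat u=\sum_{k\ge K}\alpha_k\pi_ku^{k+1},\qquad\hat v=\sum_{k\ge K}\pi_kv^k,\qquad h=\pi_Ku^K+\sum_{k\ge K}\pi_kp^k.$$

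These series converge absolutely, the second by (20). Multiply (19) by $\pi_k$ and sum over $k\ge K$. Since $\pi_{k+1}-\pi_k=\theta\alpha_k\pi_k$, the result is

$$Q\hat u-\theta\hat u=\hat v+h.$$

Take the inner product with $\hat u$. Because $\langle Q\hat u,\hat u\rangle=0$ and $\langle\hat v,\hat u\rangle\ge0$, we get $\theta\|\hat u\|\le\|h\|$. It follows that $\|\hat v\|\le(2+\|Q\|/\theta_0)\|h\|$.

The series for $\hat u_{I_0}$ and $\hat v$ have nonnegative terms. Writing $\omega_K=\sum_{k\ge K}\pi_k\eta_k$, we therefore have

$$\sum_{k\ge K}\pi_kt_k\le C(\pi_K\|u^K\|+\omega_K).$$

Since $\pi_k$ increases with $k$, (21) now yields

$$S_K:=\sum_{k\ge K}\pi_k\|u^k\|\le C_2(\pi_K\|u^K\|+\omega_K).\tag{22}$$

The constant $C_2\ge2$ is independent of both $K$ and the admissible value $\theta\ge\theta_0$.

*Step 3: increasing the weight.* Since $\pi_K\|u^K\|=S_K-S_{K+1}$, inequality (22) reads

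$$S_{K+1}\le(1-1/C_2)S_K+\omega_K.$$

The sequence $\{\omega_K\}$ decays faster than any geometric sequence, so $S_K=O((1-1/C_2)^K)$.

Let $\theta'=\theta+1/(C_2\bar\alpha)$. Then $\pi_k(\theta')\le(1+1/C_2)^k\pi_k(\theta)$, so $\theta'$ is admissible. The increment does not depend on $\theta$, and hence arbitrarily large values are admissible. Taking one with $1+\theta\underline\alpha\ge C_1$ gives $C_1^k\|u^k\|\to0$. □

**Proposition 5.2.** *Suppose the kernel is locally quadratic, has $\mu>1$, and has a heavy tail. Under (18), the PMDR converges from every starting point to a strictly complementary solution. In particular, this holds for the proximal method of multipliers with the penalty (8) and stepsizes in $[\underline\alpha,\bar\alpha]$, on every solvable linear program (2).*

**Proof:** The map $x\mapsto r(x,Mx+a)$ is piecewise affine. By Robinson's theorem [16],

$$\operatorname{dist}(x,Z)\le C\|r(x,Mx+a)\|$$

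whenever the right side is small enough. Since $\kappa<1/2$, (10) gives $\Delta^k\to0$ and

$$\epsilon_{k+1}^2\le\epsilon_k^2-(1-2\kappa)\|\Delta^k\|^2.$$

By (11) and $\alpha_k\ge\underline\alpha$, we also have $\epsilon_{k+1}\le C\|\Delta^k\|$ for large $k$. Hence $x^k$ converges at least geometrically to some $x^*\in Z$.

Put $g^*=Mx^*+a$ and define

$$I_+=\{i\in I\mid g_i^*>0\},\qquad I_0=\{i\in I\mid x_i^*=g_i^*=0\},\qquad J=\{1,\dots,n\}\setminus I_+.$$

Suppose that $I_0\ne\emptyset$.

For $i\in I_+$, we have $x_i^k\to0$, while $s_i^k$ eventually stays in a compact subset of $(0,\infty)$. Thus Lemma 3.5(c) applies from some index on. Each $i\in J\setminus I_0$ is either unconstrained or has $x_i^*>0$, so $E_i^k$ eventually vanishes because the kernel is locally quadratic. After discarding finitely many iterations, we therefore have, for all $k$,

$$x_i^k\le e^{-L_k}\quad(i\in I_+),\qquad E_i^k=0\quad(i\in J\setminus I_0).$$

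Let $Q=M_{JJ}$, define $V$ as in Lemma 5.1, and let $\Pi$ be the orthogonal projection onto $V$. Since $Q$ is skew-symmetric and leaves $V$ invariant, it commutes with $\Pi$. We have $g_J^*=0$ and $x^*_{I_+}=0$. Applying $\Pi$ to the components of (9) in $J$ therefore gives (19), with

$$u^k=\Pi(x^k-x^*)_J,\qquad v^k=E_J^k,\qquad p^k=-\alpha_k\Pi M_{JI_+}x_{I_+}^{k+1}.$$

For $i\in I_0$ we have $\mathbf e_i\in V$, so $u_i^k=x_i^k>0$. Lemma 5.1 thus applies with $\eta_k=Ce^{-L_k}$. It shows that, for $i\in I_0$,

$$x_i^k\le Ce^{-L_k},\qquad s_i^k\le E_i^k+x_i^k\le Ce^{-L_k}.$$

By Lemma 3.5(a), $\{L_k\}$ is moderate. This contradicts Lemma 3.4, so $I_0=\emptyset$. □

### 5.2. Two obstructions

We first show that Proposition 5.2 fails for every light tail.

**Proposition 5.3.** *Suppose the tail is light, and fix $0<\underline\alpha\le\bar\alpha$. Let $B=\mathbb R^2_+$ and $T(x)=(1-x_2,x_1)$. From a nonempty open set of starting points, and for all stepsizes in $[\underline\alpha,\bar\alpha]$, the PMDR converges to the solution $(0,0)$, which is not strictly complementary.*

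**Proof:** Put $\eta=\min\{\underline\alpha/2,1\}$, and take $\eta/2<x_1^0<\eta$ and $x_2^0<1/2$. Since $s_2^k=\alpha_kx_1^{k+1}>0$, the second coordinate decreases. Hence $s_1^k\in[\underline\alpha/2,\bar\alpha]$. Lemma 3.5(c) gives $x_1^k\to0$ and $s_2^k\ge\underline\alpha e^{-L_{k+m+1}}$, with a uniform $m$. By Lemmas 3.3, 3.4 and 3.5(b), $x_2^k\to0$ whenever $x_2^0$ is below a fixed positive threshold. □

The second obstruction applies whatever the tail. When $E$ is of second order near the diagonal, an oscillation in some multipliers produces a drift of constant sign. That drift can drive another multiplier to zero.

**Proposition 5.4.** *Suppose that $E(x,y)\ge\gamma(x-y)^2$ near $(1,1)$ for some $\gamma>0$, as holds for the log-quadratic and neural kernels. For sufficiently large $\beta$, apply the proximal method of multipliers with $\alpha_k=1$ to*

$$\min\{2\beta w_2\mid\beta w_2+w_1/\sqrt2\ge0,\ \ \beta w_2-w_1/\sqrt2\ge0,\ \ \beta w_2\ge0\}.$$

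*The solutions are $w=0$, $y=(t,t,2-2t)$ with $0\le t\le1$. From a nonempty open set of starting points, the method converges to $w=0$, $y=(1,1,0)$, which is not strictly complementary.*

**Proof:** Write $x=(w,y)$, and let $z$ be the asserted limit. Introduce the coordinates

$$d=\frac{y_1-y_2}{\sqrt2},\qquad\zeta=w_1+\mathrm i\,d\in\mathbb C,\qquad h=y_1+y_2-2,\qquad\tau=w_2/\beta.$$

Let $R_k=|\zeta_k|$, $E_j^k=E(y_j^{k+1},y_j^k)$, and $e_k=E_1^k+E_2^k$. The recursion (9) becomes

$$(1+\mathrm i)\zeta_{k+1}=\zeta_k+\mathrm i\,(E_1^k-E_2^k)/\sqrt2,\tag{23}$$

$$h_{k+1}=h_k-2\beta^2\tau_{k+1}+e_k,\qquad\tau_{k+1}=\tau_k+h_{k+1}+y_3^{k+1},\qquad y_3^{k+1}=P'(-\beta^2\tau_{k+1},y_3^k).\tag{24}$$

Set $\varepsilon=\gamma/1440$, and take $\beta\ge1$ with $2\beta^2+1>3(8+6\varepsilon)/\varepsilon$. We will prove by induction that

$$0<\tau_k<\varepsilon R_k^2,\qquad0<y_3^k<\varepsilon R_k^2,\qquad|h_k|<4\varepsilon R_k^2.\tag{25}$$

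Our starting points are those satisfying (25) for $k=0$, together with $|\arg\zeta_0-\pi/8|<\pi/32$ and $0<R_0<\bar R$. They form a nonempty open set. The radius $\bar R$ depends only on $\beta$ and the kernel, and is taken small enough for the estimates below.

Suppose that (25) holds at some index $j$ with $R_j<\bar R$. Then $\|x^j-z\|^2=R_j^2+O(R_j^4)\le2R_j^2$. Lemma 3.1 gives $\|\Delta^j\|^2\le8R_j^2$ and $y_1^{j+1},y_2^{j+1}\ge1/2$. Hence $e_j\le8R_j^2$ by (4). From (23), we obtain

$$\frac13\le\frac{R_{j+1}^2}{R_j^2}\le\frac9{16},\qquad\Big|\arg\frac{\zeta_{j+1}}{\zeta_j}+\frac\pi4\Big|\le16R_j.\tag{26}$$

Now assume (25) at all indices up to $k$. Then (26) holds for all $j\le k$, and the errors in the arguments total at most $64R_0\le\pi/32$. Thus $\arg\zeta_{k+1}$ is within $\pi/16$ of $\pi/8+(\pi/4)\mathbb Z$, and

$$|w_1^{k+1}|\ge R_{k+1}\sin(\pi/16)\ge R_{k+1}/6.$$

The imaginary part of (23) gives

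$$|d_{k+1}-d_k|\ge\frac{R_k}{6\sqrt3}-8R_k^2\ge\frac{R_k}{12}.$$

By the hypothesis on $E$, it follows that $e_k\ge\gamma(d_{k+1}-d_k)^2\ge10\varepsilon R_k^2$.

Eliminating $h_{k+1}$ from (24) gives

$$(2\beta^2+1)\tau_{k+1}=e_k+h_k+\tau_k+y_3^{k+1}.\tag{27}$$

The right side exceeds $6\varepsilon R_k^2$, so $\beta^2\tau_{k+1}>2\varepsilon R_k^2$. By (5),

$$y_3^{k+1}<\varepsilon R_k^2/4<\varepsilon R_{k+1}^2.$$

The right side of (27) is therefore at most $(8+6\varepsilon)R_k^2$. The choice of $\beta$ then gives $\tau_{k+1}<\varepsilon R_k^2/3\le\varepsilon R_{k+1}^2$. Finally, $h_{k+1}=\tau_{k+1}-\tau_k-y_3^{k+1}$ lies strictly between $-4\varepsilon R_{k+1}^2$ and $\varepsilon R_{k+1}^2$. This completes the induction.

By (26), $R_k\to0$, and so $x^k\to z$. □

Rescaling the data gives the same conclusion for any other constant stepsize. On this linear program, the log-quadratic method without the primal proximal term always converges to multipliers with $0<t<1$, by Proposition 4.2(a).

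## 6. Concluding remarks

Our results concern exact iterations and one-sided bounds. They show that certain components of the limit are positive, but give no useful lower bound on those components. In particular, they make no claim about floating-point computation.

For skew-symmetric problems with bounded stepsizes, Propositions 5.2 and 5.3 completely classify the locally quadratic kernels with $\mu>1$ that satisfy our assumptions. Proposition 5.4 rules out the kernels for which $E$ is of exactly second order near the diagonal. We have not classified the heavy-tailed kernels for which $E$ vanishes there to higher order without vanishing identically.
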